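# Exact tests of marginal homogeneity with panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-permutation tests of marginal homogeneity control size in finite samples if the data are exchangeable over time. Without exchangeability, their known guarantees are asymptotic. They require a fixed number of periods $T$, a fixed grid, and, when $T>2$, a nonsingular covariance matrix. We construct a permutation test whose rejection probability equals $\alpha$ under every marginally homogeneous distribution, for every number of units $n$ and every $T$. We also give a non-randomized test whose size never exceeds $\alpha$. Neither test restricts the covariance, and both allow a continuum of evaluation points. For fixed $T$, they are asymptotically equivalent to the existing Cramér–von Mises tests, with or without studentization. In long panels, they are uniformly equivalent to an infeasible test that knows the covariance, provided that $T=o(n^2)$. No test has this property under a weaker growth condition.

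*Keywords and phrases*: marginal homogeneity, panel data, similar tests, permutation tests, Cramér–von Mises statistic.

*JEL classification*: C12, C23.

## 1 Introduction

We observe a panel $\mathbf X_n=\{\{X_{i,t}\}_{t=1}^T\}_{i=1}^n$ with independent units and unrestricted dependence over time. Writing $F_t$ for the cumulative distribution function (CDF) of $X_{i,t}$, we ask whether
$$F_1=F_2=\dots=F_T. \tag{1.1}$$
This condition, called *marginal homogeneity*, describes a steady state in a dynamic game. It also bears on whether parallel trends is robust to functional form. Bugni, Bunting, and Ren (2024, henceforth BBR) discuss these applications and propose tests based on a Cramér–von Mises (CvM) statistic evaluated at $K$ points.

The main results of BBR, their Theorems 3.3 and 3.4, concern tests that permute the time indices of each unit. Fix $T$, the grid, and a null distribution, and let $n\to\infty$. Their non-studentized test is then valid if $T=2$ and can be invalid otherwise. Their studentized test is valid if the limiting covariance matrix is nonsingular. In finite samples, both are shown to be valid under time exchangeability, which is much stronger than (1.1). Two examples show what these results leave open.

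**Example 1** (Cycles). Suppose that the state is uniform on a cycle and that units occasionally advance one step. Then (1.1) holds but exchangeability does not. Both permutation tests can reject with probability close to one in arbitrarily large samples, even if $T=2$ and the covariance is nonsingular. See Proposition 2.1.

**Example 2** (Many states). BBR analyze the data of Igami and Yang (2016), where the state takes 467 values. The covariance is singular and $T>2$, so neither permutation test is asymptotically justified.

This paper shows that exchangeability is not needed for finite-sample exactness. Theorem 3.1 gives a permutation test that rejects with probability exactly $\alpha$ under (1.1), for all $n$ and $T$, together with a non-randomized test of size at most $\alpha$. Theorem 4.1 bounds the distance between these tests and an infeasible CvM test, under both the null and the alternative. Corollary 4.1 deduces that they lose no asymptotic power relative to the corresponding tests of BBR. Theorem 4.2 shows that our range $T=o(n^2)$ is sharp.

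These are results about what can be attained. The tests involve a large constant that we do not evaluate, and we have not optimized the rate in Theorem 4.1. We make no claim about their power at moderate sample sizes.

Other tests of (1.1) include those of Quessy and Éthier (2012), Ditzhaus and Gaigall (2022), and Ye, Qiu, and Zhang (2027). All are calibrated asymptotically. Studentized and prepivoted permutation tests are exact under an invariance assumption and asymptotically valid without it; see Chung and Romano (2013), Friedrich, Brunner, and Pauly (2017), Fogarty (2021), and Dobler et al. (2026). To our knowledge, finite-sample validity under (1.1) has not been combined with the asymptotic power of the CvM test. The exception is the binary two-period problem, where (1.1) implies exchangeability and McNemar's test applies.

A related literature seeks finite-sample validity for a scalar mean. Romano and Wolf (2000) show that it is compatible with efficiency for bounded data, and Voráček and Orabona (2025) pursue it by betting. Zhu and Duchi (2026) develop a leave-one-out duality for nonnegative data, which is close in spirit to our proof of validity. Sudijono, Dobriban, and Tchetgen Tchetgen (2026) show that some Fisher randomization tests with binary outcomes are valid under a weak null. These works bound the rejection probability from above. We obtain equality, for a mean of unrestricted dimension. For vector means, the finite-sample resampling results of Arlot, Blanchard, and Roquain (2010) and Zinovev (2026) rely on Gaussianity or symmetry.

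Several of our tools are known. The statistic is that of Chen and Qin (2010), and Wang and Xu (2022) establish the asymptotic validity of sign changes for it. We also use the leave-one-out expansions of Stein (1972), the differentiation formula of Russo (1981), and the Lindeberg method as in Mossel, O'Donnell, and Oleszkiewicz (2010). The new step is Lemma A.2. It approximates a centered, smoothed randomization test, *uniformly over all datasets*, by a function whose null expectation is exactly zero.

Section 2 sets up the problem. Section 3 defines the tests and states their validity, Section 4 studies power, and Section 5 concludes. Proofs are in the appendix.

## 2 The hypothesis testing problem

Let $X_i=(X_{i,1},\dots,X_{i,T})$, with $n,T\ge2$. Our size results need only the first of the following assumptions.

**Assumption 1.** $X_1,\dots,X_n$ are independent.

**Assumption 2.** $X_1,\dots,X_n$ are i.i.d. with distribution $P$.

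The null hypothesis $H_0$ states that, for each $i$, the variables $X_{i,1},\dots,X_{i,T}$ have the same distribution. Under Assumption 2, this is (1.1). A test is a function of the data with values in $[0,1]$, interpreted as the probability of rejection. We fix $\alpha\in(0,1)$. Positive constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and may change between occurrences.

### 2.1 Test statistics

Let $\nu$ be a measure on $\mathbb R$ with total mass at most one. It may be discrete or continuous. Define $D_{i,t}(u)=1(X_{i,t}\le u)-1(X_{i,t+1}\le u)$ and
$$Z_i=(T-1)^{-1/2}(D_{i,1},\dots,D_{i,T-1})\in\mathcal H=L^2(\nu)^{T-1}.$$
Then $\|Z_i\|\le1$, and $H_0$ implies $E[Z_i]=0$. If $\hat F_t$ is the empirical CDF in period $t$, the CvM statistic is
$$S_n(\nu)=n\sum_{t=1}^{T-1}\int(\hat F_t-\hat F_{t+1})^2\,d\nu=\frac{T-1}{n}\Big\|\sum_{i=1}^nZ_i\Big\|^2 .$$
BBR use a grid $-\infty=u_0<u_1<\dots<u_K$. They give $u_k$ the weight $\hat P(u_k)$, the pooled frequency of $(u_{k-1},u_k]$. We keep $\nu$ fixed for now. Corollary 4.1 covers estimated weights and studentization.

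Call $z=(z_1,\dots,z_n)\in\mathcal H^n$ a *dataset* if $\|z_i\|\le1$ for all $i$, and write $Z=(Z_1,\dots,Z_n)$. Define
$$U(z)=\sum_{i\ne j}\langle z_i,z_j\rangle,\qquad \sigma(z)^2=\sum_{i\ne j}\langle z_i,z_j\rangle^2,\qquad Q(z)=\sum_{i}\Big(\sum_{j:j\ne i}\langle z_i,z_j\rangle\Big)^2 .$$
Up to a constant factor, $U(Z)$ is the CvM statistic without its diagonal terms. The quantity $\sigma$ measures its scale, and $Q$ measures the influence of individual units.

For $\varepsilon\in\{-1,1\}^n$, let $\varepsilon z=(\varepsilon_1z_1,\dots,\varepsilon_nz_n)$. Unless stated otherwise, $\varepsilon$ is uniformly distributed and independent of the data. We write $z^i$ for $z$ with $z_i$ replaced by zero, and $z^{ij}=(z^i)^j$.

### 2.2 Size of the existing permutation tests

Let $\phi_n^\pi$ and $\bar\phi_n^\pi$ be the non-studentized and studentized permutation tests of BBR. Each rejects when its statistic exceeds the $(1-\alpha)$-quantile over all within-unit time permutations. Their asymptotic validity is not uniform over $H_0$.

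**Proposition 2.1.** Let $T=2$ and $e>0$. There are a fixed grid and null distributions $P_n$, each with a nonsingular covariance matrix in the sense of BBR's Assumption 2, such that
$$\liminf_{n\to\infty}\ \min\{E_{P_n}[\phi_n^\pi],\,E_{P_n}[\bar\phi_n^\pi]\}\ge1-e .$$

## 3 Critical values and validity of inference

Both of our tests depend on a large constant $s_0$, chosen as a function of $\alpha$ alone.

### 3.1 Sign changes with a margin

Write $\hat\sigma=\sigma(Z)$. When $\hat\sigma\ge s_0$, let $\hat c_n$ be the $(1-\alpha+\hat\sigma^{-1/20})$-quantile of $U(\varepsilon Z)$ given the data. The non-randomized test is
$$\phi_n^M=1\{\hat\sigma\ge s_0\ \text{ and }\ U(Z)>\hat c_n+\hat\sigma^{19/20}\}. \tag{3.1}$$
When $T=2$, a sign change is a time permutation. In that case, (3.1) is the non-studentized permutation test with a vanishing safety margin.

### 3.2 An exact permutation test

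We first smooth the sign-change test, and then replace it by a function with known null expectation. Fix a scale $s\ge4$ and a level $\beta\in[\alpha/2,\alpha]$. Set
$$h=h_s=s^{-1/18},\qquad \gamma=\min\{\alpha/2,1-\alpha\}.$$
Let $\xi\sim N(0,1)$ and $\eta\sim\mathrm{Unif}[-1,1]$ be independent of each other and of $\varepsilon$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Define
$$G_z(x)=\Pr\big(U(\varepsilon z)/s+h\xi>x\big),\qquad f_z(u)=\Pr\big(G_z(u+h\xi)\le\beta+\gamma h\eta\big),$$
$$\vartheta_s(z)=1-\chi\big(hQ(z)/s^2\big)\big\{1-f_z(U(z)/s)\big\},\qquad p_s(z)=\big(1-|\log_2(\sigma(z)/s)|\big)_+ .$$
Thus $\vartheta_s$ is a smoothed sign-change test that also rejects when $Q$ is unusually large. The weight $p_s$, set to zero if $\sigma(z)=0$, selects datasets of scale close to $s$.

To define the replacement, let $y(z)=(U(z)/s,\ Q(z)/s^2)$ and
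$$A_{ij}(z)=1(i\ne j)\frac{\langle z_i,z_j\rangle}{s},\qquad R_i(z)=\sum_jA_{ij}(z),\qquad N_i(z)=\sum_jA_{ij}(z)R_j(z^i).$$
Also let
$$\Phi_z(u,v)=p_s(z)\chi(hv)\{f_z(u)-1\},\qquad \psi_z(u,v,r)=\int_{-1}^1\big\{\partial_1\Phi_z(u+2rx,v+r^2)-\partial_1\Phi_z(u,v)\big\}\,dx .$$
The contribution of unit $i$ is
$$J_i(z)=2R_i(z)\,\partial_1\Phi_{z^i}(y(z^i))+2N_i(z)\,\partial_2\Phi_{z^i}(y(z^i))+\sum_{j:j\ne i}A_{ij}(z)\,\psi_{z^{ij}}\big(y(z^{ij}),R_i(z^j)\big). \tag{3.2}$$
Let $E_\rho$ denote expectation over independent signs with mean $\rho$, and set
$$\Psi_s^\beta(z)=\int_0^1E_\rho\Big[\sum_{i=1}^n\varepsilon_iJ_i(\varepsilon z)\Big]\,d\rho .$$
With $\mathcal S=\{s_0,2s_0,4s_0,\dots\}$, our exact test is
$$\phi_n^E=\alpha+\sum_{s\in\mathcal S}\big(1-\sqrt{h_s}\big)\Psi_s^\alpha(Z). \tag{3.3}$$
By Lemma A.2, at most three terms of this sum are nonzero.

The next theorem is our main result. Here $\mathcal M^n$ is the set of within-unit time permutations, and $\mathbf X_n^\pi$ is the permuted panel.

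**Theorem 3.1.** For each $\alpha\in(0,1)$, one can choose $s_0$ so that the following hold for all $n$, $T$, and $\nu$.

(a) $0\le\phi_n^E\le1$ for every panel.

(b) Under Assumption 1 and $H_0$,
$$E[\phi_n^E]=\alpha\qquad\text{and}\qquad E[\phi_n^M]\le\alpha .$$

(c) For every panel,
$$\frac1{|\mathcal M^n|}\sum_{\pi\in\mathcal M^n}\phi_n^E(\mathbf X_n^\pi)=\alpha .$$

The identity in (c) is the property that defines a permutation test in the sense of Lehmann and Stein (1949). By itself, it gives exactness only under exchangeability. Part (b) extends exactness to the entire null hypothesis.

The reason is visible in (3.2). Its first two terms are linear in $z_i$, and the $j$th term of the last sum is linear in $z_j$. Each therefore has mean zero under $H_0$. The difficulty lies in (a). In a long panel, one unit can move the statistic by much more than its standard deviation, so a first-order expansion in $z_i$ is not uniformly accurate. The last sum in (3.2) splits the remainder among the other units, in pieces that are linear in their observations.

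**Remark 3.1.** Exactness requires randomization, since a degenerate distribution at a constant path satisfies $H_0$. ∎

**Remark 3.2.** The proofs of Theorems 3.1 and 4.1 use only that $Z_i$ is a function of $X_i$, lies in the unit ball of a separable Hilbert space, and has mean zero under $H_0$. They therefore cover vector-valued states and statistics built from bounded kernels, such as that of Ye, Qiu, and Zhang (2027). ∎

## 4 Power analysis

We now impose Assumption 2, but not $H_0$. Let $\mu=E[Z_i]$ and $\Omega=E[Z_i\otimes Z_i]$, so that $\Omega$ is the covariance operator under the null. Let $\lambda_1,\lambda_2,\dots$ be its eigenvalues. For i.i.d. standard normal $\zeta_j$, let $c_P$ be the $(1-\alpha)$-quantile of $W_P=\sum_j\lambda_j(\zeta_j^2-1)$. Our benchmark is the infeasible test
$$\phi_P^O=1\{U(Z)/n>c_P\}.$$
For a fixed null $P$ with $\Omega\neq0$, this is asymptotically the test that compares $S_n(\nu)$ with its true limiting quantile.

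Let $\tau=n\|\Omega\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Also let
$$d(P)=\frac1{T-1}\sum_{t=1}^{T-1}\int P\big(D_{i,t}(u)\ne0\big)\,d\nu(u)$$
be the average rate at which units cross the evaluation points.

**Theorem 4.1.** Let Assumption 2 hold with $\Omega\ne0$. For all $n$, $T$, $\nu$, and $P$,
$$E_P|\phi_n^E-\phi_P^O|+E_P|\phi_n^M-\phi_P^O|\ \le\ C\tau^{-1/40}\ \le\ C\Big(\frac{\sqrt T}{n\,d(P)^2}\Big)^{1/40}.$$

The bound involves neither the number of evaluation points nor the smallest eigenvalue. If $T=o(n^2)$, it vanishes uniformly over all null and alternative distributions with $d(P)$ bounded away from zero.

For the comparison with BBR, fix $T$ and consider three statistics:

1. their non-studentized statistic, which is $S_n(\cdot)$ with weights $\hat P(u_k)$;
2. its continuum version, with the pooled empirical distribution as the weight;
3. $n\bar D'\Delta^+\bar D$, where $D_i=\{D_{i,t}(u_k)\}_{t,k}$ has sample mean $\bar D$, and $\Delta^+$ is the Moore–Penrose inverse of $\Delta=E[D_iD_i']$.

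Under the null and BBR's nonsingularity assumption, the third statistic differs from their studentized statistic by $o_p(1)$.

We use the first $n_0=\lfloor\sqrt n\rfloor$ units as a pilot sample and apply our tests to the remaining units. In cases 1 and 2, $\nu$ is the weight computed from the pilot. In case 3, $\hat\Delta$ is the pilot average of $D_iD_i'$, and $Z_i=(\hat\Delta^+)^{1/2}D_i/\hat b$. Here $\hat b$ is the maximum of $\|(\hat\Delta^+)^{1/2}x\|$ over $x\in\{-1,0,1\}^{(T-1)K}$, and $0/0=0$.

**Corollary 4.1.** In each case, the pilot versions of $\phi_n^E$ and $\phi_n^M$ satisfy the conclusions of Theorem 3.1. Under Assumption 2, they also have the following properties.

(a) Let $P$ satisfy $H_0$, and let $S_n$ be the chosen statistic. Suppose that its limiting distribution is nondegenerate, with $(1-\alpha)$-quantile $c^*$. Then both tests differ from $1\{S_n>c^*\}$ by $o_p(1)$, under $P$ and under contiguous alternatives.

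(b) In cases 1 and 3, both tests are consistent against every fixed alternative whose marginal CDFs differ on the grid. In case 2, they are consistent against every fixed alternative.

BBR show that the critical values of their asymptotically valid tests converge to $c^*$. Our tests thus have the same local power as theirs.

Our last result shows that the range $T=o(n^2)$ cannot be enlarged. Let $\nu$ be the point mass at zero, and let $\mathcal P_T$ be the set of distributions on $\{0,1\}^T$ with $d(P)\ge1/2$.

**Theorem 4.2.** Let Assumption 2 hold and let $T=T_n$.

(a) Suppose that $\alpha\le1/4$ and that $T_n/n^2$ does not converge to zero. Then every sequence of tests $\phi_n$ satisfies
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{T_n}}E_P|\phi_n-\phi_P^O|>0 .$$

(b) Suppose that $T_n/n^2\to\infty$. There are $P_n\in\mathcal P_{T_n}$ with $E_{P_n}[\phi_{P_n}^O]\to1$ such that every sequence of tests with size at most $\alpha+o(1)$ over $H_0$ has $\limsup_nE_{P_n}[\phi_n]\le\alpha$.

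Hence, for $\alpha\le 1/4$, whenever any test can match the benchmark uniformly over $\mathcal P_{T_n}$, an exact permutation test does so.

## 5 Conclusions

Marginal homogeneity admits a permutation test that is exact in finite samples, whatever the dependence over time. Exactness has no first-order cost in power. This remains true with a singular covariance, with a continuum of evaluation points, and with up to $o(n^2)$ periods. The best rate in Theorem 4.1, and constants suitable for moderate samples, remain open.

## A Proofs

We first prove two deterministic lemmas. In both, $s\ge4$ and $\beta\in[\alpha/2,\alpha]$. Write
$$L=1/h,\qquad a_i(z)^2=\sum_jA_{ij}(z)^2,\qquad \bar r=\min\{|r|,1\}.$$

**Lemma A.1.** For some $M=Ch^{-5}$ and every dataset $z$, the following hold.

(a) $\Phi_{\varepsilon z}=\Phi_z$ for all $\varepsilon$. Moreover, $\Phi_z(u,v)=0$ if $v\ge L$ or $\sigma(z)/s\notin(1/2,2)$.

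(b) The partial derivatives of $\Phi_z$ of orders $0$ through $4$ are bounded by $M$. Those of $\Phi_z-\Phi_{z^i}$ of orders $0$ through $2$ are bounded by $Ma_i(z)^2$.

(c) If $\sigma(z)\le2s$, then $\beta\le E[\vartheta_s(\varepsilon z)]\le\beta+8h$.

*Proof.* Part (a) follows from the definitions.

*Part (b).* Let $\ell(p)=\Pr(p\le\beta+\gamma h\eta)$. Then $f_z$ is the convolution of the bounded function $\ell\circ G_z$ with the $N(0,h^2)$ density. Its $k$th derivative is therefore $O(h^{-k})$ for $k\le4$, which gives the first claim.

Next, note that
$$U(\varepsilon z)/s=U(\varepsilon z^i)/s+2\varepsilon_i\sum_jA_{ij}\varepsilon_j .$$
Expand the normal CDF that defines $G_z$ in the last term. The first-order term has mean zero because of $\varepsilon_i$. Thus $\sup_x|G_z(x)-G_{z^i}(x)|\le Ca_i^2h^{-2}$. Since $\ell$ has Lipschitz constant $1/(2\gamma h)$, the $k$th derivative of $f_z-f_{z^i}$ is $O(a_i^2h^{-3-k})$.

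Finally, $p_s$ is a Lipschitz function of $\sigma^2/s^2$, and deleting unit $i$ changes this ratio by $2a_i^2$. The second claim follows from the product rule.

*Part (c).* The variable $U(\varepsilon z)/s+h\xi$ has the continuous survival function $G_z$. Hence $E[f_z(U(\varepsilon z)/s)]=\int_0^1\ell=\beta$. Since $E[Q(\varepsilon z)]=\sigma(z)^2$, Markov's inequality gives $\Pr(hQ(\varepsilon z)/s^2>1/2)\le8h$. ∎

**Lemma A.2.** (a) If $Z_1,\dots,Z_n$ are independent with mean zero, then $E[\Psi_s^\beta(Z)]=0$.

(b) For every dataset $z$,
$$\big|\Psi_s^\beta(z)-p_s(z)\{\vartheta_s(z)-\beta\}\big|\le Ch\,1\{1/2<\sigma(z)/s<3\}.$$

*Proof. Part (a).* Each term of (3.2) has the form $\langle z_l,g(z^l)\rangle$ with $g$ bounded. We have $l=i$ in the first two terms and $l=j$ in the $j$th term of the sum. For fixed $\varepsilon$, the components of $\varepsilon Z$ are independent with mean zero. Hence $E[J_i(\varepsilon Z)]=0$, and Fubini's theorem completes the argument.

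*Part (b).* We divide the proof into five steps.

*Step 1. Localize the scale.* The sum $\sum_{j\ne i}\langle z_i,z_j\rangle^2$ is at most the largest eigenvalue of $\sum_{j\ne i}z_j\otimes z_j$. This is also the largest eigenvalue of the Gram matrix of $z^i$. That matrix has diagonal entries in $[0,1]$, and its off-diagonal part has Frobenius norm $\sigma(z^i)$. Therefore
$$s^2a_i^2\le1+\sigma(z^i),\qquad\text{and so}\qquad \sigma(z^i)\le\sigma(z)\le\sigma(z^i)+\sqrt2 .$$
If $\sigma(z)/s\notin(1/2,3)$, it follows that $\Phi_z$, $\Phi_{z^i}$, and $\Phi_{z^{ij}}$ all vanish. Then $\Psi_s^\beta(z)=p_s(z)=0$.

From now on, assume that $\sigma(z)/s\in(1/2,3)$. Then
$$a:=\max_ia_i\le2s^{-1/2}\le1,\qquad \sum_ia_i^2\le9 .$$
Let $O_i(z)=\{\Phi_z(y(z))-\Phi_z(y(\tilde z))\}/2$, where $\tilde z$ is $z$ with $z_i$ replaced by $-z_i$. Steps 2–4 show that
$$\sum_i|O_i(z)-J_i(z)|\le CML^{5/2}a. \tag{A.1}$$

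*Step 2. Bound the total influence.* Let $b_i=\min\{|R_i|,1\}+a_i$. We may assume that some $O_i$ or $J_i$ is nonzero. By Lemma A.1(a), $Q(w)/s^2<L$ for some $w$ among $z$, $\tilde z$, $z^i$, and $z^{ij}$.

For $l\notin\{i,j\}$, we have $|R_l(z)-R_l(w)|\le2|A_{li}|+|A_{lj}|$. Hence $\sum_l\min\{R_l^2,1\}\le2+(\sqrt L+3)^2$, and
$$\|b\|^2:=\sum_lb_l^2\le CL. \tag{A.2}$$

*Step 3. Expand in unit $i$.* Write $(u,v)=y(z^i)$, $r=R_i(z)$, and $N=N_i(z)$. Direct expansion and the Cauchy–Schwarz inequality give
$$y(z)=(u+2r,\ v+r^2+a_i^2+2N),\qquad |N|\le a_i\sqrt v. \tag{A.3}$$
The point $y(\tilde z)$ is obtained by changing the signs of $r$ and $N$. Define
$$J_i^0=2r\,\partial_1\Phi_{z^i}(u,v)+2N\,\partial_2\Phi_{z^i}(u,v)+r\,\psi_{z^i}(u,v,r).$$
If $v>4L$, then $v+a_i^2-2|N|\ge(\sqrt v-a_i)^2\ge L$, and so $O_i=J_i^0=0$. Suppose instead that $v\le4L$, so that $|N|\le2\sqrt L\,a_i$.

For any function $\Phi$, set
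$$\Theta[\Phi](x,x')=\tfrac12\big\{\Phi(u+2r,v+r^2+x'+2x)-\Phi(u-2r,v+r^2+x'-2x)\big\}.$$
Then $O_i=\Theta[\Phi_z](N,a_i^2)$. If $\Phi$ and its first derivatives are bounded by $M'$, then $|\Theta[\Phi](x,x')|\le CM'(\bar r+|x|)$. Applying this bound to $\Phi_z-\Phi_{z^i}$ and to $\partial_2\Phi_{z^i}$ gives
$$O_i=\Theta[\Phi_{z^i}](N,0)+O\big(Ma_i^2(\bar r+|N|)\big).$$

Now let $\theta(x)=\Theta[\Phi_{z^i}](x,0)$. By the definition of $\psi$,
$$\theta(0)=2r\,\partial_1\Phi_{z^i}(u,v)+r\,\psi_{z^i}(u,v,r).$$
Using Taylor's theorem when $|r|\le1$ and boundedness otherwise, we get
$$\theta'(0)=\partial_2\Phi_{z^i}(u+2r,v+r^2)+\partial_2\Phi_{z^i}(u-2r,v+r^2)=2\partial_2\Phi_{z^i}(u,v)+O(M\bar r^2).$$
Similarly, $\theta''(0)=O(M\bar r)$ and $\sup|\theta'''|\le CM$. Therefore
$$|O_i-J_i^0|\le CM\big\{a_i^2(\bar r+|N|)+|N|\bar r^2+N^2\bar r+|N|^3\big\}\le CML^{3/2}a_ib_i^2 .$$
By (A.2), $\sum_i|O_i-J_i^0|\le CML^{5/2}a$.

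*Step 4. Distribute the remainder.* Since $R_i=\sum_jA_{ij}$,
$$J_i^0-J_i=\sum_{j:j\ne i}A_{ij}\big\{\psi_{z^i}(y(z^i),R_i)-\psi_{z^{ij}}(y(z^{ij}),R_i-A_{ij})\big\}. \tag{A.4}$$
For any dataset $w$ and any $v\ge0$, Lemma A.1(b) yields
$$|\psi_w|+|\partial_u\psi_w|+|\partial_v\psi_w|\le CM\bar r^2,\qquad |\partial_r\psi_w|\le CM\sqrt L\,\bar r,\qquad |\psi_w-\psi_{w^j}|\le CMa_j(w)^2\,\bar r .$$
The first bound holds because the term linear in $r$ integrates to zero over $x\in[-1,1]$. The second holds because $|\partial_r\psi_w|\le CM|r|$ and $\partial_r\psi_w=0$ when $r^2\ge L$. The third uses the bounds on $\Phi_w-\Phi_{w^j}$.

We pass between the two terms in braces in (A.4) by three changes.

- Replacing $\psi_{z^i}$ by $\psi_{z^{ij}}$ costs at most $CMa_j^2b_i$.
- Replacing $y(z^i)$ by $y(z^{ij})$ costs at most $CM\sqrt L\,b_i^2b_j$. To see this, apply (A.3) to the dataset $z^i$ and unit $j$. If the second coordinate of $y(z^{ij})$ exceeds $4L$, both values of $\psi$ vanish. If not, and $|R_j|\le1$, the two points are within $C\sqrt L\,b_j$ of each other. If $|R_j|>1$, use $|\psi|\le CMb_i^2$ and $b_j\ge1$.
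- Replacing $R_i$ by $R_i-A_{ij}$ costs at most $CM\sqrt L\,b_i|A_{ij}|$.

By the Cauchy–Schwarz inequality,
$$\sum_{i,j}|A_{ij}|a_j^2b_i\le9a\|b\|,\qquad \sum_{i,j}|A_{ij}|b_i^2b_j\le a\|b\|^3,\qquad \sum_{i,j}A_{ij}^2b_i\le3a\|b\| .$$
With (A.2), this gives $\sum_i|J_i^0-J_i|\le CML^2a$, which proves (A.1). The right-hand side of (A.1) is at most $Ch^{-15/2}s^{-1/2}\le Ch$.

*Step 5. Integrate.* The expectation of $\Phi_z(y(\varepsilon z))$ over independent signs is affine in the mean of each sign. Differentiating one mean at a time gives
$$\frac{d}{d\rho}E_\rho[\Phi_z(y(\varepsilon z))]=E_\rho\Big[\sum_i\varepsilon_iO_i(\varepsilon z)\Big].$$
Integrate over $\rho\in[0,1]$ and apply (A.1) to each $\varepsilon z$. Since $\Phi_z(y(z))=p_s(z)\{\vartheta_s(z)-1\}$, we obtain
$$\Psi_s^\beta(z)=p_s(z)\big\{\vartheta_s(z)-E[\vartheta_s(\varepsilon z)]\big\}+O(h).$$
The result follows from Lemma A.1(c). ∎

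**Proof of Theorem 3.1.** Let $\hat h=\hat\sigma^{-1/18}$ and $\hat\delta=\hat\sigma^{-1/20}$. At most three $s\in\mathcal S$ satisfy $1/2<\hat\sigma/s<3$. For these, both $h_s/\hat h$ and $s^{-1/20}/\hat\delta$ lie in $[0.9,1.1]$. Also, $\sum_{s\in\mathcal S}p_s\le1$, with equality if $\hat\sigma\ge s_0$.

*Part (a).* If $\hat\sigma\le s_0/2$, then $\phi_n^E=\alpha$. Otherwise, Lemma A.2(b) gives
$$\phi_n^E=\alpha+\sum_s(1-\sqrt{h_s})\,p_s\,(\vartheta_s-\alpha)+O(\hat h). \tag{A.5}$$
The weights $(1-\sqrt{h_s})p_s$ are nonnegative, and their sum is at most $1-\hat h^{1/2}/2$. Since $\vartheta_s\in[0,1]$, the first two terms of (A.5) add up to a number in $[\gamma\hat h^{1/2}/2,\ 1-\gamma\hat h^{1/2}/2]$. For large $s_0$, the remainder is at most $\gamma\hat h^{1/2}/2$ in absolute value.

*Part (b).* Since $\hat\sigma\le n$, only finitely many scales can contribute to (3.3). Lemma A.2(a) then gives $E[\phi_n^E]=\alpha$.

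For $\phi_n^M$, let $\beta_s=\alpha-s^{-1/20}/2$ and $\Lambda=\alpha+\sum_{s\in\mathcal S}\Psi_s^{\beta_s}(Z)$. As $E[\Lambda]=\alpha$, it suffices to show that $\Lambda\ge\phi_n^M$. This is clear if $\hat\sigma\le s_0/2$. Otherwise, with $\vartheta_s$ computed at level $\beta_s$ and $s_0$ large,
$$\Lambda\ge\alpha\Big(1-\sum_sp_s\Big)+\sum_sp_s\big(\vartheta_s+s^{-1/20}/2\big)-C\hat h\ \ge\ \sum_sp_s\vartheta_s+\hat\delta/3\ \ge\ 0 .$$

Now suppose that $\phi_n^M=1$. Take $s$ with $p_s>0$, and let $x_0=(\hat c_n+\hat\sigma\hat\delta/2)/s$. Gaussian tails give $\Pr(h_s|\xi|>\hat\delta/4)\le C\hat h$. Since $\hat\sigma/s>1/2$,
$$G_Z(x_0)\le\alpha-\hat\delta+C\hat h\le\beta_s-\gamma h_s .$$
Moreover, $U(Z)/s\ge x_0+\hat\delta/4$. Thus $\vartheta_s\ge f_Z(U(Z)/s)\ge1-C\hat h$. It follows that $\Lambda\ge1-C\hat h+\hat\delta/3\ge1$ for large $s_0$.

*Part (c).* Fix the panel and draw $\pi$ uniformly from $\mathcal M^n$. Then $\mathbf X_n^\pi$ satisfies Assumption 1 and $H_0$, so (b) applies. ∎

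For the power results, let $\kappa=n^2\|\mu\|^2/\tau$ and $\Sigma=\Omega-\mu\otimes\mu$. We use repeatedly that $\|\Sigma\|_{op}\le\|\Sigma\|_{HS}\le\|\Omega\|_{HS}\le1$. In particular, $\tau\le n$.

**Lemma A.3.** Let $(Y_i,Y_i')$, $i\le n$, be i.i.d. pairs. Suppose that each component lies in the unit ball and has mean $\mu$ and second moment $\Omega$, and that $\tau\ge1$. Let $(\Gamma_i,\Gamma_i')$ be i.i.d. Gaussian pairs with the same mean and covariance as $(Y_i,Y_i')$. If $g:\mathbb R^2\to\mathbb R$ is smooth with third derivatives bounded by $M'$, then
$$\Big|E\,g\Big(\frac{U(Y)}\tau,\frac{U(Y')}\tau\Big)-E\,g\Big(\frac{U(\Gamma)}\tau,\frac{U(\Gamma')}\tau\Big)\Big|\le CM'(1+\kappa)^{3/2}\tau^{-1/2}.$$

*Proof.* Replace the pairs one at a time. The statistic $U$ is affine in its $i$th argument. Its slope is $2B$, where $B$ is the sum of the other $n-1$ vectors. Expand $g$ around the point where the $i$th pair equals its mean. The terms of order at most two have the same expectation before and after the replacement. The error is therefore at most $CM'\tau^{-3}$ times a sum of four terms $E|\langle x,B\rangle|^3$, where $x$ is a centered component of the $i$th pair, original or Gaussian.

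Let $\tilde Y$ be an independent copy of $Y_1-\mu$. Rosenthal's inequality, applied conditionally on $x$, gives
$$E|\langle x,B\rangle|^3\le C\big\{n^3E|\langle x,\mu\rangle|^3+n^{3/2}E[\langle x,\Sigma x\rangle^{3/2}]+nE|\langle x,\tilde Y\rangle|^3\big\}.$$
Write $\omega=\tau/n$. We have $E\langle x,\mu\rangle^2\le\omega\|\mu\|^2$ and $E\langle x,\Sigma x\rangle=E\langle x,\tilde Y\rangle^2\le\omega^2$. It follows that the three expectations in braces are $O(\omega\|\mu\|^3)$, $O(\omega^{5/2})$, and $O(\omega^2)$. When $x$ is bounded, this uses $\|x\|,\|\tilde Y\|\le2$. When $x$ is Gaussian, it uses the equivalence of Gaussian moments, applied conditionally on $\tilde Y$ in the last term.

Summing over $i$, the total error is at most $CM'\tau^{-3}(\kappa^{3/2}\tau^{5/2}+\tau^{5/2}+\tau^2)$. ∎

**Proof of Theorem 4.1.** We begin with the second inequality. Let $d_t=\int E|D_{1,t}|\,d\nu$. Each $D_{i,t}(u)$ has constant sign in $u$. Hence
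$$E\Big|\int D_{1,t}D_{2,t}\,d\nu\Big|=\int(E|D_{1,t}|)^2\,d\nu\ge d_t^2 .$$
Keeping only the diagonal blocks of $\Omega$ and using Jensen's inequality gives
$$\|\Omega\|_{HS}^2\ge(T-1)^{-2}\sum_td_t^4\ge d(P)^4/(T-1).$$

For the first inequality, we may assume that $\tau$ exceeds a large constant. Let $\delta=\tau^{-1/20}$ and $V=W_P/\|\Omega\|_{HS}$. Let $q$ be the $(1-\alpha)$-quantile of $V$, so that $\phi_P^O=1\{U(Z)/\tau>q\}$.

*Step 1. Moments.* For a symmetric kernel $k$,
$$\mathrm{Var}\Big(\sum_{i\ne j}k(Z_i,Z_j)\Big)\le4n^3E\big[E[k(Z_1,Z_2)\mid Z_1]^2\big]+2n^2E[k(Z_1,Z_2)^2].$$
Taking $k(z,z')=\langle z,z'\rangle^2$ gives $E[\hat\sigma^2]=\tau^2(1-1/n)$ and $\mathrm{Var}(\hat\sigma^2)\le4\tau^3+2\tau^2$. Thus $\hat\sigma\in[\tau/2,2\tau]$ with probability at least $1-C/\tau$. Taking $k(z,z')=\langle z,z'\rangle$, and computing $E[Q]$ directly, gives
$$E[U(Z)/\tau]\ge\kappa/2,\qquad \mathrm{Var}(U(Z)/\tau)\le4\kappa+2,\qquad E[Q(Z)]\le(1+\kappa)\tau^2. \tag{A.6}$$

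*Step 2. The distribution of $V$.* Marginals of log-concave functions are log-concave (Prékopa, 1973). The set $\{(\zeta,x):\sum_{j\le m}\lambda_j\zeta_j^2\le x\}$ is convex. Letting $m\to\infty$, we see that the continuous CDF $F_V$ of $V$ is log-concave.

Since $E[V]=0$ and $\mathrm{Var}(V)=2$, we have $|q|\le C$ and $F_V(q+C)\ge1-\alpha/2$ for some $C\ge1$. Concavity then implies that, for $0\le x\le1$,
$$\log F_V(q)-\log F_V(q-x)\ge\log F_V(q+x)-\log F_V(q)\ge cx .$$
After reducing $c$, this yields
$$\Pr(V>q+x)\le\alpha-cx,\qquad \Pr(V>q-x)\ge\alpha+cx. \tag{A.7}$$

*Step 3. The sign-change distribution.* Let $\hat\pi(x)=\Pr(U(\varepsilon Z)/\tau>x\mid Z)$. We show that there is a constant $m$ such that, with probability at least $1-C\delta$,
$$\hat\pi(q+m\delta)\le\alpha-2\delta,\qquad \hat\pi(q-m\delta)\ge\alpha+2\delta. \tag{A.8}$$
Take a smooth $g$ with $1\{u>q+m\delta\}\le g(u)\le1\{u>q+(m-1)\delta\}$ and with $k$th derivative $O(\delta^{-k})$ for $k\le3$. Let
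$$\hat g=E[g(U(\varepsilon Z)/\tau)\mid Z],\qquad g_0=E[g(U(\Gamma)/\tau)],$$
where the $\Gamma_i$ are i.i.d. $N(0,\Omega)$.

Following Hoeffding (1952), take an independent copy $\varepsilon'$ of $\varepsilon$. The vectors $\varepsilon_iZ_i$ and $\varepsilon_i'Z_i$ have mean zero and are uncorrelated. Apply Lemma A.3 to these pairs, with the functions $g(u)$ and $g(u)g(u')$. This gives
$$E(\hat g-g_0)^2\le C\delta^{-3}\tau^{-1/2}=C\delta^7 .$$
Next, decompose
$$U(\Gamma)=\Big(\Big\|\sum_i\Gamma_i\Big\|^2-n\,\mathrm{tr}\,\Omega\Big)-\sum_i\big(\|\Gamma_i\|^2-\mathrm{tr}\,\Omega\big).$$
The first term is distributed as $\tau V$. The second has mean zero and variance $2\tau^2/n$. By (A.7),
$$g_0\le\alpha-c(m-2)\delta+2/(n\delta^2)\le\alpha-3\delta$$
for a large constant $m$. Chebyshev's inequality proves the first bound in (A.8). The second follows in the same way.

*Step 4. Compare the tests.* Suppose that $\hat\sigma\in[\tau/2,2\tau]$, that (A.8) holds, and that $|U(Z)/\tau-q|>(m+3)\delta$.

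Then $|\hat c_n/\tau-q|\le m\delta$ and $\hat\sigma^{19/20}/\tau\le3\delta$. Hence $\phi_n^M=\phi_P^O$.

Every $s$ with $p_s>0$ lies in $[\tau/4,4\tau]$. For such $s$, we have $h_s=o(\delta)$ and $\Pr(sh_s|\xi|/\tau>\delta)\le\delta$ once $\tau$ is large. By (A.8),
$$G_Z(\tau x/s)\le\alpha-\delta\ \text{ if }x\ge q+(m+1)\delta,\qquad G_Z(\tau x/s)\ge\alpha+\delta\ \text{ if }x\le q-(m+1)\delta .$$
It follows that $|f_Z(U(Z)/s)-\phi_P^O|\le\delta$.

We always have $f_Z(U(Z)/s)\le\vartheta_s\le1$. The first inequality is an equality if $Q(Z)\le\tau^2/\delta$, because then $h_sQ(Z)/s^2\le1/2$. By (A.5), $|\phi_n^E-\phi_P^O|\le C\sqrt\delta$ unless both $Q(Z)>\tau^2/\delta$ and $U(Z)/\tau\le q$.

*Step 5. Bound the exceptional events.* It remains to show that
$$P\big(|U(Z)/\tau-q|\le(m+3)\delta\big)+P\big(Q(Z)>\tau^2/\delta,\ U(Z)/\tau\le q\big)\le C\sqrt\delta .$$
If $\kappa>\delta^{-1/2}$, both terms are $O(1/\kappa)$ by (A.6) and Chebyshev's inequality.

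Suppose that $\kappa\le\delta^{-1/2}$. The second term is at most $2\sqrt\delta$, by (A.6) and Markov's inequality. For the first, let the $\Gamma_i$ now be i.i.d. $N(\mu,\Sigma)$. Lemma A.3, applied to a smoothed indicator, bounds it by
$$\Pr\big(|U(\Gamma)/\tau-q|\le(m+4)\delta\big)+C\delta^6 .$$
We have $n\|\Sigma\|_{HS}\ge\tau(1-\kappa/n)\ge\tau/2$. Hence $\mathrm{Var}(U(\Gamma))\ge2n(n-1)\|\Sigma\|_{HS}^2\ge\tau^2/4$.

Carbery and Wright (2001, Theorem 8) show that any polynomial $p$ of degree at most two in Gaussian variables satisfies $\Pr(|p|\le x)\le C\{x/(Ep^2)^{1/2}\}^{1/2}$. This extends to mean-square limits of such polynomials. Applied to $U(\Gamma)/\tau-q$, it gives the bound $C\sqrt\delta=C\tau^{-1/40}$. ∎

**Proof of Corollary 4.1.** Theorem 3.1 applies conditionally on the pilot sample.

Let $\hat k(X_i,X_j)=\langle Z_i,Z_j\rangle$ be the kernel constructed from the pilot. Let $k$ be its counterpart based on the population weight $\nu$, or on $\Delta$. We claim that $\|\hat k-k\|_{L^2(P\times P)}\to0$ in probability. In cases 1 and 2, $\hat k(x,x')$ is an average of $n_0$ bounded i.i.d. variables with mean $k(x,x')$. In case 3, $D_i$ has finite support, so $\hat\Delta$ and $\Delta$ have the same range with probability approaching one. Hence $\hat\Delta^+\to\Delta^+$ and $\hat b\to b>0$ in probability. This proves the claim.

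*Part (a).* The nonzero eigenvalues of $\Omega$ are those of the integral operator associated with the kernel. By the Hoffman–Wielandt inequality, the eigenvalues for $\hat k$ converge in $\ell^2$ to those for $k$. Thus the conditional value of $\tau$ diverges, and the conditional value of $c_P$ converges to its population value.

Under $H_0$, both kernels have conditional mean zero in each argument. A variance calculation then gives
$$\frac1{n-n_0}\sum_{i\ne j,\ i,j>n_0}\hat k(X_i,X_j)=\frac1n\sum_{i\ne j}k(X_i,X_j)+o_p(1).$$
By the law of large numbers, the right-hand side equals $n^{-1}\sum_{i,j}k(X_i,X_j)-\mathrm{tr}\,\Omega+o_p(1)$. By the central limit theorem in $\mathcal H$, it converges in distribution to the continuous variable $W_P$.

In case 3, $S_n=b^2n^{-1}\sum_{i,j}k(X_i,X_j)$. In cases 1 and 2, $S_n(\nu)=(T-1)n^{-1}\sum_{i,j}k(X_i,X_j)$, and
$$S_n-S_n(\nu)=n^{-2}\sum_{i,j,l}g(X_i,X_j,X_l)$$
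for a bounded $g$ with mean zero in each argument. In the second moment of this sum, a term vanishes unless every index appears at least twice. The second moment is therefore $O(1/n)$.

In all cases, the conditional benchmark agrees with $1\{S_n>c^*\}$ with probability approaching one. Theorem 4.1, applied conditionally on the pilot, gives the claim under $P$. Contiguity extends it to the alternatives.

*Part (b).* We first check that $\|\mu\|^2=E[k(X_1,X_2)]>0$.

- In case 1, the first grid point at which the CDFs differ has positive weight.
- In case 2, the marginals are dominated by $\nu$, so their CDFs coincide if they agree $\nu$-almost everywhere.
- In case 3, $E[D_i]$ is nonzero and lies in the range of $\Delta$.

The conditional value of $\|\mu\|^2$ converges to this positive limit. Hence $\tau$ and $U/(n-n_0)$ diverge in probability, while $c_P$ is bounded. Theorem 4.1 gives consistency. ∎

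**Proof of Theorem 4.2.** Both parts use contamination by a rare path, in the manner of Bahadur and Savage (1956). Let $N=T-1$. Let $P_\theta$ make the $X_{i,t}$ independent Bernoulli variables with means $1/2+(-1)^t\theta$. Then $d(P_\theta)\ge1/2$ and $\|\mu\|^2=4\theta^2$. The matrix $\Sigma$ equals $(1/4-\theta^2)/N$ times the tridiagonal matrix with entries $(-1,2,-1)$. Thus $\|\Sigma\|_{HS}\le N^{-1/2}$. Let $x^*$ be the alternating path $x_t^*=\{1-(-1)^t\}/2$, and let $\mathbb 1_x$ denote the point mass at $x$.

*Part (a).* Pass to a subsequence along which $N\ge c_0n^2$ for some $c_0>0$. Under $P_0$, the second moment $\Omega_0$ satisfies $\|\Omega_0\|_{op}\le1/N$ and $\|\Omega_0\|_{HS}^2\ge1/(4N)$.

By Hall (1984, Theorem 1), $U(Z)/(\sqrt2\,n\|\Omega_0\|_{HS})$ is asymptotically standard normal if
$$\big\{\mathrm{tr}(\Omega_0^4)+n^{-1}E\langle Z_1,Z_2\rangle^4\big\}\big/\|\Omega_0\|_{HS}^4\to0 .$$
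The first term contributes at most $4/N$. The second contributes $O(1/n)$, by hypercontractivity for bilinear forms in independent signs. Since $\|\Omega_0\|_{op}/\|\Omega_0\|_{HS}\to0$, the variable $W_{P_0}/(\sqrt2\|\Omega_0\|_{HS})$ has the same limit. Hence $E_{P_0}[\phi_{P_0}^O]\to\alpha$.

For a constant $\lambda>0$, let
$$P'=(1-\lambda/n)P_0+\frac{\lambda}{2n}\big(\mathbb 1_{x^*}+\mathbb 1_{1-x^*}\big)\in\mathcal P_T .$$
Its second moment is $(1-\lambda/n)\Omega_0+(\lambda/n)\,e\otimes e$ for a unit vector $e$. Thus $nW_{P'}$ is distributed as $\lambda(\zeta_1^2-1)$ plus a centered variable with variance at most $2/c_0$.

Choose $\lambda$ so that $800/(c_0\lambda^2)\le\min\{\alpha/2,0.03\}$. Since $\Pr(\zeta_1^2>1.1)>0.29$, Chebyshev's inequality gives $\Pr(nW_{P'}>\lambda/20)>1/4\ge\alpha$. Hence $c_{P'}\ge\lambda/(20n)$. Under $P_0$, $U(Z)$ has mean zero and variance at most $2/c_0$. Therefore $E_{P_0}[\phi_{P'}^O]\le\alpha/2$.

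Finally, $P'\ge(1-\lambda/n)P_0$. For any test $\phi_n$,
$$E_{P_0}|\phi_n-\phi_{P_0}^O|+(1-\lambda/n)^{-n}E_{P'}|\phi_n-\phi_{P'}^O|\ \ge\ E_{P_0}|\phi_{P_0}^O-\phi_{P'}^O|\ \ge\ \alpha/2-o(1).$$
This proves (a).

*Part (b).* Take $P_n=P_\theta$ with $\theta=n^{-1}(n^2/T)^{1/8}$. Then $n\theta\to0$ and
$$\kappa\ge4n\theta^2/(N^{-1/2}+4\theta^2)\to\infty .$$
The bounds (A.6) and $|q|\le C$ hold for every $\tau>0$, so the power of the benchmark tends to one.

The distribution $P''=(P_\theta+2\theta\,\mathbb 1_{x^*})/(1+2\theta)$ has all marginal means equal to $1/2$, so it satisfies $H_0$. Consequently,
$$E_{P_\theta}[\phi_n]\le(1+2\theta)^nE_{P''}[\phi_n]\le\alpha+o(1).\qquad∎$$

**Proof of Proposition 2.1.** Take $u_k=k$ for $k\le K$, and let $X_{i,1}$ be uniform on $\{1,\dots,K+1\}$. Independently of $X_{i,1}$, with probability $(K+1)K^{-1/3}/n$, let $X_{i,2}$ be the next point of the cycle $1\to2\to\dots\to K+1\to1$. Otherwise, let $X_{i,2}=X_{i,1}$. Then $H_0$ holds. The covariance of $\{D_{i,1}(u_k)\}_k$ is a positive multiple of $I+\mathbf 1\mathbf 1'$, and all grid weights are positive. The nonsingularity assumption therefore holds.

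Let $I_k$ be the set of units that move out of state $k$. As $n\to\infty$, the sizes $|I_k|$ converge to independent Poisson variables with mean $K^{-1/3}$. Consider the event that $I_{K+1}$ is empty and some unit does not move. A time permutation changes the sign of $D_{i,1}$, so on this event the permuted non-studentized statistic is
$$n^{-1}\sum_{k\le K}\hat P(u_k)\Big(\sum_{i\in I_k}\varepsilon_i\Big)^2 .$$
By the Sherman–Morrison formula, the permuted studentized statistic is $w/(1-w/n)$, where
$$w=\sum_{k:I_k\ne\emptyset}|I_k|^{-1}\Big(\sum_{i\in I_k}\varepsilon_i\Big)^2<n .$$

Both statistics are maximized by the observed data. The maximum is attained by a fraction at most $2^{-m}$ of the permutations, where $m=\#\{k\le K:|I_k|\ge2\}$. Both tests therefore reject if $2^{-m}<\alpha$.

In the Poisson limit, $I_{K+1}$ is empty with probability $\exp(-K^{-1/3})$, and $m$ is binomial with mean asymptotic to $K^{1/3}/2$. Choosing $K$ large completes the proof. ∎
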